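\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\FG}{\mathrm{FG}}
\newcommand{\SFG}{\mathrm{SFG}}
\newcommand{\Adm}{\mathrm{Adm}}
\newcommand{\dd}{\,\mathrm{d}}

\title{The Topology of the Sliced Figalli--Gigli Distance:\\ a telescoping approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sliced Figalli--Gigli distance $\SFG_p$ of \citet{JL26} compares two persistence diagrams through a family of transport problems on the half-line. The main theorem about it says that, for every $1\le p<\infty$, it induces the same topology on diagrams as the Figalli--Gigli distance $\FG_p$. The original proof follows individual points through a sliding window and requires a long case analysis.

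We give a short, self-contained proof. Let $T$ translate each bar by its own length. The slices of a diagram control its integral against $f-f\circ T$ for every smooth compactly supported $f$. These differences telescope, and for $f\ge0$ the remainder can be dropped because of its sign. The resulting one-sided bound is enough to build a cheap transport plan. Since no points are counted, the theorem extends to all persistence measures, a case that Janthial and Lacombe left open. We also recover their stability inequality with the same constants.
\end{abstract}

\section{Introduction}

Persistence diagrams summarize the topology of a data set by a collection of intervals, or bars. They are usually compared with the Figalli--Gigli distance $\FG_p$, a transport distance in which mass can be created or destroyed on the diagonal \citep{FG10,DL21}. To use diagrams in kernel methods, one replaces $\FG_p$ by a more tractable distance, and one then needs to know how much of the original geometry survives.

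Following the Sliced Wasserstein kernel of \citet{CCO17}, \citet{JL26} introduced such a replacement, the Sliced Figalli--Gigli distance $\SFG_p$. They prove two theorems. The first is a stability inequality. The second, which we regard as the main one, states that $\SFG_p$ and $\FG_p$ have the same convergent sequences of possibly infinite diagrams. Its difficult half is to recover $\FG_p$-convergence from the slices.

\paragraph{Contributions.}
We prove both theorems from the definitions, for all $1\le p<\infty$ and for arbitrary persistence measures. The difficult half takes three short steps. Suppose that $\SFG_p(\mu_n,\mu)\to0$.
\begin{enumerate}
\item Integrals of functions obtained by averaging along bars converge. This covers the total persistence.
\item If $T$ translates each bar by its length, then $f-f\circ T$ is such an average. Telescoping gives $\liminf_n\mu_n(f)\ge\mu(f)$ for smooth compactly supported $f\ge0$.
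\item Hence nearly all of $\mu$ can be matched with nearby mass of $\mu_n$. Since the total persistence converges, the rest can be sent to the diagonal at small cost.
\end{enumerate}
The tools are the basic theorems of integration and a partition of unity. We need no compactness argument, no prior injectivity statement, no description of one-dimensional optimal plans, and no previously known characterization of $\FG_p$-convergence.

\paragraph{Outline.}
Section~\ref{sec:background} fixes notation and discusses earlier work. Section~\ref{sec:SFG} defines $\SFG_p$ and proves the two theorems. Appendix~\ref{app:continuous}, which is not needed for them, applies the same method to the variant of $\SFG_p$ built on a continuous projection.

\section{Background}\label{sec:background}

\subsection{Persistence diagrams and persistence measures}

Fix $1\le p<\infty$. Let $\Omega=\{x\in\bR^2: x_1<x_2\}$, whose boundary $\partial\Omega$ is the diagonal. A point $x\in\overline\Omega$ has a \emph{bar}, a \emph{length} and a \emph{height}:
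\[
I_x\coloneqq[x_1,x_2],\qquad \ell(x)\coloneqq x_2-x_1,\qquad h(x)\coloneqq \ell(x)/\sqrt2 .
\]
The height is the distance to $\partial\Omega$ for the Euclidean norm $|\cdot|$, so it is $1$-Lipschitz.

We write $\mu(f)$ for $\int f\dd\mu$, and $f\mu$ for the measure with density $f$ with respect to $\mu$. The space $\cM^p(\Omega)$ of \emph{persistence measures} consists of the non-negative Radon measures $\mu$ on $\Omega$ whose \emph{total persistence} $\mu(h^p)$ is finite. Those that are sums of Dirac masses form the space $\cD^p(\Omega)$ of \emph{persistence diagrams}.

\subsection{Distances between persistence measures}

Let $X$ be either $\Omega$ or the half-line $(0,\infty)$, whose boundary is $\{0\}$. Given Radon measures $\mu,\nu$ on $X$, a \emph{plan} $\gamma\in\Adm(\mu,\nu)$ is a non-negative Borel measure on $\overline X\times\overline X$ whose marginals, restricted to $X$, are $\mu$ and $\nu$. Mass on $\partial X\times\partial X$ plays no role and is always discarded. Away from this set a plan is automatically locally finite, so plans are $\sigma$-finite. The Figalli--Gigli distance is given by
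\[
\FG_p^p(\mu,\nu)\coloneqq\inf_{\gamma\in\Adm(\mu,\nu)}\int|x-y|^p\dd\gamma(x,y).
\]

To treat all exponents at once we use a standard type of inequality (compare \citealp[Ch.~6]{Vil09}). For each $\varepsilon>0$ there is a constant $C_\varepsilon$, depending also on $p$, such that
\begin{equation}\label{eq:eps}
(s+u)^{p-1}u\le\varepsilon s^p+C_\varepsilon u^p\qquad\text{for all }s,u\ge0 .
\end{equation}
Indeed, choose $\delta>0$ with $(1+\delta)^{p-1}\delta\le\varepsilon$. The left side is at most $\varepsilon s^p$ if $u\le\delta s$, and at most $(1+1/\delta)^{p-1}u^p$ otherwise.

\subsection{Related works}

\paragraph{Sliced distances and inverse continuity.}
For probability measures with finite $p$-th moment, the sliced and ordinary Wasserstein distances induce the same topology; see \citet{Bon13} for the compactly supported case and \citet{BG21} in general. For diagrams with a bounded number of points, \citet{CCO17} compare their Sliced Wasserstein distance with $\FG_1$ in both directions, and \citet{UP26} treat other exponents. \citet{Peg26} proves an inverse continuity result, for $p=1$, for a different representation of persistence measures.

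\paragraph{The proof of Janthial and Lacombe.}
The only earlier proof of the equivalence for $\SFG_p$ that we know is that of \citet[Thm.~2]{JL26}. It introduces auxiliary transport problems on strips parallel to the diagonal. It then examines the times at which points enter and leave a window, and iterates over the points of a given height, using that multiplicities are integers. This yields vague convergence. The conclusion comes from \citet[Thm.~3.4]{DL21}, by which $\FG_p$-convergence is equivalent to vague convergence together with convergence of the total persistence.

\paragraph{Borrowed ideas.}
Two ideas below come from \citet{JL26}. Our stability proof condenses theirs: move the mass that two normalized points have in common, and send the excess to the boundary. Also, their injectivity lemma \citep[Lemma~2]{JL26} differentiates the slices in their parameter to reveal a translation by the bar length, and then concludes by disintegration. Our contribution is to use this translation on test functions, where telescoping and positivity give a bound that applies to sequences. Lemma~\ref{lem:matching} is a one-sided form of one implication of the criterion of \citet{DL21}, which goes back to \citet{FG10} for bounded domains. We prove it directly with product couplings on small cells, a familiar device in optimal transport (see e.g.\ \citealp{FGu15}).

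\section{The Sliced Figalli--Gigli distance and the induced topology}\label{sec:SFG}

\subsection{Definition}

For $x\in\Omega$, let $t\mapsto w_t(x)\coloneqq\mathbf 1_{I_x}(t)/\ell(x)$ be the uniform probability density on the bar of $x$. Set $w_t=0$ on $\partial\Omega$. The \emph{slice} of $\mu\in\cM^p(\Omega)$ at $t\in\bR$ is the pushforward
\[
\mu_t\coloneqq h\#(w_t\,\mu).
\]
It records the heights of the bars that contain $t$. It is a Radon measure on $(0,\infty)$, since $\mu_t([a,\infty))\le a^{-p-1}\mu(h^p)$ for $a>0$.

\begin{definition}[\citealp{JL26}]\label{def:SFG}
For $\mu,\nu\in\cM^p(\Omega)$, set\footnote{No argument below depends on the measurability of the integrand. We only compare it pointwise with measurable functions, so the integral may equally be read as an upper integral.}
\[
\SFG_p^p(\mu,\nu)\coloneqq\int_\bR\FG_p^p(\mu_t,\nu_t)\dd t .
\]
\end{definition}

\begin{rem}[On the normalization]
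Janthial and Lacombe project the measure $\tilde\mu=\mu/h$ onto the ray perpendicular to the diagonal at $(t,t)$. Their projection $\pi_t$ sends $x$ to the point of height $h(x)$ if $t\in I_x$, and to the diagonal otherwise. If the open ray is parametrized by height, then $\pi_t\#\tilde\mu=\sqrt2\,\mu_t$. So Definition~\ref{def:SFG} reads
\[
\SFG_p^p(\mu,\nu)=\frac1{\sqrt2}\int_\bR\FG_p^p(\pi_t\#\tilde\mu,\pi_t\#\tilde\nu)\dd t,
\]
which is the normalization used in their proof of stability. Their displayed definition puts $1/\sqrt2$ outside the $p$-th root. This multiplies $\SFG_p$ by $2^{(1-p)/(2p)}\le1$, so both theorems below hold with either convention.
\end{rem}

\subsection{Stability}

\begin{thm}\label{thm:stability}
Let $\mu,\nu\in\cM^p(\Omega)$ and $\gamma\in\Adm(\mu,\nu)$. Then
\begin{equation}\label{eq:stability}
\SFG_p^p(\mu,\nu)\le\int|x-y|^p\dd\gamma+2\int_{\Omega\times\Omega}\max(h(x),h(y))^{p-1}\,|x-y|\dd\gamma .
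\end{equation}
In particular, $\SFG_1\le3\,\FG_1$.
\end{thm}

If $\gamma$ is optimal and $h\le M$ on the supports of $\mu$ and $\nu$, the right side is at most $\FG_p^p(\mu,\nu)+2M^{p-1}\int_{\Omega\times\Omega}|x-y|\dd\gamma$. This is Theorem~1 of \citet{JL26}.

\begin{proof}
Put $m_t=m_t(x,y)\coloneqq\min(w_t(x),w_t(y))$ and
\begin{equation}\label{eq:plan}
\gamma_t\coloneqq\int\Big[m_t\,\delta_{(h(x),h(y))}+(w_t(x)-m_t)\,\delta_{(h(x),0)}+(w_t(y)-m_t)\,\delta_{(0,h(y))}\Big]\dd\gamma(x,y).
\end{equation}
On $(0,\infty)$, the bracket has marginals $w_t(x)\delta_{h(x)}$ and $w_t(y)\delta_{h(y)}$. Hence $\gamma_t\in\Adm(\mu_t,\nu_t)$. By Tonelli's theorem, $\SFG_p^p(\mu,\nu)\le\int c\dd\gamma$, where $c(x,y)$ is the cost of the bracket integrated over $t$. To bound $c$, assume by symmetry that $h(x)\ge h(y)$.

If $y\in\partial\Omega$, then $c(x,y)=h(x)^p\le|x-y|^p$. If $y\in\Omega$, then $m_t=\mathbf 1_{I_x\cap I_y}(t)/\ell(x)$, so
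\[
\theta\coloneqq1-\int_\bR m_t\dd t=\frac{\operatorname{Leb}(I_x\setminus I_y)}{\ell(x)}\le\frac{|x_1-y_1|+|x_2-y_2|}{\sqrt2\,h(x)}\le\frac{|x-y|}{h(x)} .
\]
Therefore
\[
c(x,y)=(1-\theta)\,|h(x)-h(y)|^p+\theta\,\big(h(x)^p+h(y)^p\big)\le|x-y|^p+2h(x)^{p-1}|x-y| .\qedhere
\]
\end{proof}

\subsection{Equivalence of topologies}

\begin{thm}\label{thm:main}
Let $1\le p<\infty$ and $\mu,\mu_1,\mu_2,\ldots\in\cM^p(\Omega)$. Then
\[
\FG_p(\mu_n,\mu)\to0\iff\SFG_p(\mu_n,\mu)\to0 .
\]
\end{thm}

Theorem~2 of \citet{JL26} is the case where all the measures belong to $\cD^p(\Omega)$. The direct implication will follow from Theorem~\ref{thm:stability}. The converse rests on three lemmas, one for each step listed in the introduction.

\begin{definition}
A function $g\in\cC^1(\bR\times[0,\infty))$ is \emph{moderate} if, for some constant $L$ and all $t,r$, one has $g(t,0)=0$ and $|\partial_rg(t,r)|\le Lr^{p-1}$. Its \emph{bar average} is
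\[
Ag(x)\coloneqq\frac1{\ell(x)}\int_{x_1}^{x_2}g(t,h(x))\dd t,\qquad x\in\Omega .
\]
\end{definition}

Every $g\in\cC_c^\infty(\bR\times(0,\infty))$ is moderate. So is $g(t,r)=r^p$, for which $Ag=h^p$.

\begin{lemma}[Averaging]\label{lem:average}
If $\SFG_p(\mu_n,\mu)\to0$, then $\mu_n(Ag)\to\mu(Ag)$ for every moderate $g$. In particular, $\mu_n(h^p)\to\mu(h^p)$.
\end{lemma}

\begin{proof}
Write $g_t=g(t,\cdot)$. Since $|g_t(r)|\le Lr^p$, Fubini's theorem gives, with absolute convergence,
\begin{equation}\label{eq:fubini}
\int_\bR\nu_t(g_t)\dd t=\nu(Ag)\qquad\text{for all }\nu\in\cM^p(\Omega).
\end{equation}
By the mean value theorem and \eqref{eq:eps},
\[
|g_t(r)-g_t(s)|\le L\,(s+|r-s|)^{p-1}|r-s|\le L\varepsilon s^p+LC_\varepsilon|r-s|^p .
\]
Integrate this against a plan in $\Adm(\nu_t,\mu_t)$ and take the infimum over plans. Since $g_t(0)=0$, we get for almost every $t$
\[
|\nu_t(g_t)-\mu_t(g_t)|\le L\varepsilon\int s^p\dd\mu_t(s)+LC_\varepsilon\,\FG_p^p(\nu_t,\mu_t).
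\]
Integrating over $t$, and using \eqref{eq:fubini} for $g$ and for $r^p$, we obtain
\[
|\nu(Ag)-\mu(Ag)|\le L\varepsilon\,\mu(h^p)+LC_\varepsilon\,\SFG_p^p(\nu,\mu).
\]
Take $\nu=\mu_n$, let $n\to\infty$, and then let $\varepsilon\to0$.
\end{proof}

The next lemma is the key step.

\begin{lemma}[Telescoping]\label{lem:telescope}
If $\SFG_p(\mu_n,\mu)\to0$, then $\liminf_n\mu_n(f)\ge\mu(f)$ for every non-negative $f\in\cC_c^\infty(\Omega)$.
\end{lemma}

\begin{proof}
Let $Tx\coloneqq x+\ell(x)(1,1)$. This is a linear bijection of $\Omega$ that preserves $h$. Given $\varphi\in\cC_c^\infty(\Omega)$, the function
\[
g(t,r)\coloneqq-\sqrt2\,r\,\frac{\partial}{\partial t}\big[\varphi(t,t+\sqrt2\,r)\big]
\]
belongs to $\cC_c^\infty(\bR\times(0,\infty))$. Since $\sqrt2\,h=\ell$,
\[
Ag(x)=-\int_{x_1}^{x_2}\frac{\partial}{\partial t}\big[\varphi(t,t+\ell(x))\big]\dd t=\varphi(x)-\varphi(Tx).
\]
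Summing over $\varphi=f,\,f\circ T,\dots,f\circ T^{N-1}$ shows that $f-f\circ T^N$ is the bar average of a moderate function. As $f\circ T^N\ge0$, Lemma~\ref{lem:average} gives, for each fixed $N$,
\[
\liminf_n\mu_n(f)\ge\lim_n\mu_n(f-f\circ T^N)=\mu(f)-\mu(f\circ T^N).
\]
For each $x\in\Omega$, the point $T^Nx=x+N\ell(x)(1,1)$ tends to infinity, so $f\circ T^N\to0$ pointwise. Moreover $f\le Ch^p$ for some $C$, hence $f\circ T^N\le Ch^p$ for all $N$. By dominated convergence, $\mu(f\circ T^N)\to0$.
\end{proof}

\begin{lemma}[Matching]\label{lem:matching}
Let $\mu,\mu_1,\mu_2,\ldots\in\cM^p(\Omega)$. Suppose that $\mu_n(h^p)\to\mu(h^p)$ and that $\liminf_n\mu_n(f)\ge\mu(f)$ for every non-negative $f\in\cC_c^\infty(\Omega)$. Then $\FG_p(\mu_n,\mu)\to0$.
\end{lemma}

\begin{proof}
Matching $x$ with $y$, instead of sending both to the diagonal, saves the cost
\[
S(x,y)\coloneqq h(x)^p+h(y)^p-|x-y|^p .
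\]
Fix $\varepsilon\in(0,1)$. By continuity, every point of $\Omega$ has a neighborhood $U$ such that $S(x,y)\ge(2-\varepsilon)h(z)^p$ for all $x,y,z\in U$. Take a countable smooth partition of unity $(f_i)$ on $\Omega$ such that each support $K_i$ is a non-empty compact subset of one of these neighborhoods. With $c_i\coloneqq\max_{K_i}h^p$, we have $S\ge(2-\varepsilon)c_i$ on $K_i\times K_i$. Define
\[
\sigma_n\coloneqq\sum_i\frac{(f_i\mu_n)\otimes(f_i\mu)}{\max(\mu_n(f_i),\mu(f_i))},
\]
omitting the terms with zero denominator. The $i$-th term is carried by $K_i\times K_i$, has mass $\min(\mu_n(f_i),\mu(f_i))$, and has marginals at most $f_i\mu_n$ and $f_i\mu$. So the marginals of $\sigma_n$ are at most $\mu_n$ and $\mu$.

Complete $\sigma_n$ to a plan by pairing the remaining mass of both measures with its orthogonal projection on the diagonal. This plan costs $\mu_n(h^p)+\mu(h^p)-\sigma_n(S)$, so
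\[
\FG_p^p(\mu_n,\mu)\le\mu_n(h^p)+\mu(h^p)-(2-\varepsilon)\sum_ic_i\min(\mu_n(f_i),\mu(f_i)).
\]
By hypothesis, the $i$-th minimum tends to $\mu(f_i)$. By Fatou's lemma, the lower limit of the sum is at least $\sum_ic_i\,\mu(f_i)\ge\sum_i\mu(f_ih^p)=\mu(h^p)$. Hence $\limsup_n\FG_p^p(\mu_n,\mu)\le\varepsilon\,\mu(h^p)$, and $\varepsilon$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\SFG_p(\mu_n,\mu)\to0$, then Lemmas~\ref{lem:average} and~\ref{lem:telescope} give the two hypotheses of Lemma~\ref{lem:matching}, so $\FG_p(\mu_n,\mu)\to0$.

For the direct implication, apply Theorem~\ref{thm:stability} to $\gamma\in\Adm(\mu_n,\mu)$. Since $\max(h(x),h(y))\le h(y)+|x-y|$, inequality \eqref{eq:eps} bounds the last integrand in \eqref{eq:stability} by $\varepsilon h(y)^p+C_\varepsilon|x-y|^p$. Taking the infimum over $\gamma$ gives
\[
\SFG_p^p(\mu_n,\mu)\le2\varepsilon\,\mu(h^p)+(1+2C_\varepsilon)\,\FG_p^p(\mu_n,\mu).
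\]
Let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\begin{rem}
The proof does not assume that $\SFG_p$ separates measures, and it yields this fact. If $\SFG_p(\nu,\mu)=0$, then Lemma~\ref{lem:telescope} for the constant sequence gives $\nu(f)\ge\mu(f)$ for all non-negative $f\in\cC_c^\infty(\Omega)$. By symmetry, $\nu=\mu$.
\end{rem}

\section{Conclusion}

The distances $\SFG_p$ and $\FG_p$ induce the same topology on the whole of $\cM^p(\Omega)$. The slices prevent any local loss of mass, by telescoping, and they control the total persistence. These two facts already provide a cheap transport plan. The result therefore applies to limits that are not diagrams, such as expected persistence diagrams with finite total persistence.

Our proof of the converse implication is qualitative: the number of telescoping steps and the number of cells that matter both depend on $\mu$. It would be interesting to find the best modulus of continuity of $\FG_p$ with respect to $\SFG_p$ on natural compact classes of measures.

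\appendix

\section{The case of the continuous projection}\label{app:continuous}

In their appendix, \citet{JL26} consider a second projection, which sends $x$ to the point of the ray at height
\[
h_t(x)\coloneqq\sqrt2\,\max\big(0,\min(t-x_1,\,x_2-t)\big).
\]
Let $\hat\mu_t$ be the restriction of $h_t\#(w_t\mu)$ to $(0,\infty)$. Up to a factor depending only on $p$, the corresponding distance is given by $\widehat\SFG{}_p^p(\mu,\nu)=\int_\bR\FG_p^p(\hat\mu_t,\hat\nu_t)\dd t$. They treat its topology on diagrams by a separate argument, and leave open whether it separates persistence measures.

Our method applies here too, and no telescoping is needed. The identity that replaces it is a smooth form of the classical recovery of a diagram from its rank function by inclusion--exclusion. \citet{BZ25} use that recovery to invert the persistence landscape of a measure.

\begin{prop}
Theorem~\ref{thm:main} holds with $\widehat\SFG_p$ in place of $\SFG_p$, and $\widehat\SFG_p$ separates the elements of $\cM^p(\Omega)$.
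\end{prop}

\begin{proof}
Replace $h$ by $h_t$ in the Dirac masses of \eqref{eq:plan}. Since $h_t\le h$ and $|h_t(x)-h_t(y)|\le\sqrt2\,|x-y|$, the same computation gives \eqref{eq:stability} for $\widehat\SFG_p$, with the first integral multiplied by $2^{p/2}$. The direct implication follows as before.

Now suppose that $\widehat\SFG_p(\mu_n,\mu)\to0$. For moderate $g$, set
\[
\hat Ag(x)\coloneqq\frac1{\ell(x)}\int_{x_1}^{x_2}g(t,h_t(x))\dd t .
\]
Identity \eqref{eq:fubini} holds with $\hat\nu_t$ and $\hat A$, so the proof of Lemma~\ref{lem:average} gives $\mu_n(\hat Ag)\to\mu(\hat Ag)$. For $g(t,r)=r^p$ we have $\hat Ag=h^p/(p+1)$, so $\mu_n(h^p)\to\mu(h^p)$.

Given $f\in\cC_c^\infty(\Omega)$, extend $F\coloneqq\ell f$ by zero to $\bR^2$ and put
\[
g(t,r)\coloneqq-\sqrt2\int_0^r(\partial_1\partial_2F)\big(t-s/\sqrt2,\;t+s/\sqrt2\big)\dd s .
\]
This function is moderate, because $\partial_rg$ is bounded and vanishes for small $r$, uniformly in $t$. The change of variables $(u,v)=(t-s/\sqrt2,\,t+s/\sqrt2)$ has Jacobian $\sqrt2$. It maps $\{t\in I_x,\ 0\le s\le h_t(x)\}$ onto $\{x_1\le u\le v\le x_2\}$. Since $F$ vanishes near the diagonal,
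\[
\ell(x)\,\hat Ag(x)=-\int_{x_1}^{x_2}\!\!\int_{x_1}^{v}\partial_1\partial_2F(u,v)\dd u\dd v=\int_{x_1}^{x_2}\partial_2F(x_1,v)\dd v=F(x).
\]
Thus $\hat Ag=f$, so $\mu_n(f)\to\mu(f)$, and Lemma~\ref{lem:matching} gives $\FG_p(\mu_n,\mu)\to0$.

Finally, if $\widehat\SFG_p(\nu,\mu)=0$, the constant sequence $\mu_n=\nu$ gives $\nu(f)=\mu(f)$ for all $f\in\cC_c^\infty(\Omega)$, so $\nu=\mu$.
\end{proof}

\end{document}
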